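# Supervisory Control Synthesis with Arbitrary Clock Predicates: Decidability Requires a Finite Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Supervisors for timed automata can be synthesized by iterating on clock predicates, without building a finite abstraction. Such an iteration makes sense for any predicate, so it might be expected to handle families of plants that have no finite abstraction. We show that no method can do so for a family obtained by adding a clock predicate. Fix any set $P$ of clock values, and allow Boolean combinations of $P$ and clock constraints in deterministic plants with forcible events. With no assumption on $P$, three statements are equivalent: the existence of a controllable and nonblocking supervisor is decidable for each fixed number of clocks; the predicate iteration terminates on every plant; and every plant has a finite abstraction. If $P$ is both $F_\sigma$ and $G_\delta$, for instance a Boolean combination of closed sets, they hold exactly when $P$ is a Boolean combination of rational difference and periodic constraints. This last characterization fails for $F_\sigma$ sets. Whenever the three statements fail, synthesis is undecidable even if $P$ and its negation occur only in the control requirement.

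## I. Introduction

Supervisory control theory [2] seeks the least restrictive way to keep a plant safe and nonblocking when only some events can be disabled. For plants modeled as timed automata (TA) [3], the classical solution first passes to the finite region graph [4]. Rashidinejad, Reniers and Fabian [1] work on the plant itself. They combine TA with the forcible events of [5] and compute the supervisor by a fixpoint iteration on clock predicates. Regions appear only in their proofs.

This iteration uses nothing but Boolean operations, resets and quantification over delays, so it can be written down for any timing constraint. That matters because physical requirements are often not difference constraints. A braking distance or a temperature is a nonlinear function of the time since some event. It is natural to ask whether dispensing with the abstraction makes any such constraint accessible.

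Earlier work treats particular extensions. Periodic constraints keep reachability decidable [6]. Additive constraints make it undecidable with four clocks [7], and even with three [8]. Irrational constants [9] and comparisons between clocks of different rates [10] also make it undecidable, and many kinds of clock updates have been classified [11]. For a single system, termination of symbolic closure is tied to finite quotients [12], but this does not exclude other algorithms. Timed languages have a machine-independent characterization that assumes invariance under suitable deformations of time [13]. Here such invariance has to be derived from decidability.

This paper answers the question for all clock predicates at once:

- For an **arbitrary** predicate $P$, decidability for each fixed number of clocks, termination of the iteration on all plants, and existence of finite abstractions for all plants are equivalent (Theorem 1).
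- If $P$ is both $F_\sigma$ and $G_\delta$, these hold only for periodic clock constraints (Theorem 2). The predicate may be transcendental, fractal, unbounded or uncomputable.
- The topological hypothesis cannot be relaxed to $F_\sigma$ alone or to $G_\delta$ alone (Property 2).
- Undecidability persists when the plant is an ordinary TA and $P$ only describes forbidden states (Theorem 3).

The results concern the class of all plants that may use $P$ and its negation, and clocks can only be reset to zero. Our undecidability results are about synthesis. They therefore do not replace the reachability results [7]–[10] for their particular constraints.

The closest general theorem known to us is untimed: Boolean operations and rational transductions turn any nonregular language into undecidable ones [14]. We borrow stage comparison from the theory of inductive definitions [15], its link with bounded-variable logic from [16], and the style of our fixpoint formulas from [17]. Theorem 2 is similar in spirit to the rigidity of transitive groups of circle homeomorphisms [18], which we do not use. Two ingredients are, to our knowledge, new. One turns any aperiodic predicate into a counter although time cannot be stopped. The other turns any curved or irrational boundary into an unbounded induction.

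Section II gives the definitions, and Section III states the main results. Section IV treats requirements, Section V a railroad crossing, and Section VI concludes. All lemmas and proofs are in the appendices.

## II. Preliminaries

Throughout, $\sim$ ranges over $\{<,=,>\}$, and $P\subseteq\mathbb R_{\ge0}^k$, with $k\ge1$, is a fixed set.

**Definition 1 (Constraints).** A *clock constraint* is a Boolean combination of conditions $x\sim c$ and $x-y\sim c$, where $x,y$ are clocks and $c\in\mathbb N$. A *$P$-constraint* may also contain atoms $P(x_1,\dots,x_k)$, for any clocks $x_1,\dots,x_k$. A *periodic clock constraint* is a Boolean combination of conditions $z\sim c$ and $(z\bmod p)\sim c$, where $z$ is a clock or a difference of clocks, and $c$ and $p>0$ are rational. ∎

**Definition 2 ($P$-Plant).** A *$P$-plant* is a deterministic TA in the sense of [1] whose guards and invariants are $P$-constraints. It has marked locations, uncontrollable events $\Sigma_{uc}\subseteq\Sigma$ and forcible events $\Sigma_{for}\subseteq\Sigma$. ∎

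A *state* consists of a location and a valuation satisfying its invariant. We write $\mathcal S$ for the set of states and assume that the initial location with the zero valuation is a state. An event transition follows an edge whose guard holds and resets some clocks to zero. A delay transition requires the invariant throughout the delay. The language $L(G)$ of a plant $G$ consists of its finite words of events and delays, with consecutive delays merged. A prefix may end in the middle of a delay.

**Example 1 (Cooling Parts).** Two parts leave an oven at different times, and clocks $x,y$ measure how long each has cooled. A carrier accepts them when $e^{-x}+e^{-y}\le1$. This closed set is not a periodic clock constraint. In the same way, comparing quantities that follow fixed continuous trajectories after their resets always gives a Boolean combination of closed sets.

We identify a supervisor with the behavior it permits and impose no finite representation on it.

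**Definition 3 (Proper Supervisor).** A nonempty prefix-closed $K\subseteq L(G)$ is *proper* if the following hold for every $w\in K$:

1. If $\sigma\in\Sigma_{uc}$ and $w\sigma\in L(G)$, then $w\sigma\in K$.
2. If $\Delta$ is a delay and $w\Delta\in L(G)\setminus K$, then $w\delta\sigma\in K$ for some $\delta\le\Delta$ and $\sigma\in\Sigma_{for}$.
3. Some extension of $w$ in $K$ reaches a marked location.

It is *maximally permissive* if it contains every proper supervisor. ∎

Conditions 1 and 2 are controllability, and condition 3 is nonblockingness. In condition 2 we let the forcible event occur after part of the delay, as it does in the bus–pedestrian example of [1].

For $X,Y\subseteq\mathcal S$, let $\mathrm{Pre}_\sigma(X)$ be the set of states with a $\sigma$-transition into $X$. For a set of events we take the union. Let $U(X,Y)$ be the set of states with a delay transition that ends in $Y$ and lies in $X$ throughout, endpoints included.

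**Definition 4 (Finite Abstraction).** A *finite abstraction* of a plant is a finite Boolean algebra of subsets of $\mathcal S$ that contains the set of marked states and is closed under $U$ and every $\mathrm{Pre}_\sigma$. ∎

## III. Synthesis with Arbitrary Predicates

### A. Problem Formulation

The *synthesis problem for $P$* asks whether a given $P$-plant has a proper supervisor. In the input, $P$ is just a symbol. An algorithm may depend on the set $P$ in any way.

### B. Synthesis Iteration

For $W\subseteq\mathcal S$, let $\Phi(W)$ consist of the states $s\in W$ such that:

- **(S1)** $s\notin\mathrm{Pre}_{\Sigma_{uc}}(\mathcal S\setminus W)$;
- **(S2)** $s\notin U(\mathcal S,\mathcal S\setminus W)$ or $s\in U(W,\mathrm{Pre}_{\Sigma_{for}}(W))$;
- **(S3)** a marked state can be reached from $s$ without leaving $W$.

The operator $\Phi$ is monotone. Let $W^*$ be its greatest fixpoint. The following is a variant, stated on sets, of the nonblocking and bad-state iterations of [1].

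**Algorithm 1 (Predicate Iteration).** Start with $W^0=\mathcal S$ and compute $W^{j+1}=\Phi(W^j)$ until $W^{j+1}=W^j$. To evaluate (S3) for $W$, start with the set $X$ of marked states in $W$ and repeat
$$X:=X\cup\big(W\cap\mathrm{Pre}_\Sigma(X)\big)\cup U(W,X)$$
until $X$ is unchanged.

The algorithm *terminates* if all these loops stop after finitely many rounds. Its result is then $W^*$.

**Property 1 (Correctness).** *A proper supervisor exists iff the initial state is in $W^*$. In that case, strengthening the invariants of the plant to $W^*$ gives the maximally permissive proper supervisor.*

*Proof:* See Appendix B-A. ∎

### C. Main Results

**Theorem 1 (Finite Abstractions Are Necessary).** *For every set $P\subseteq\mathbb R^k_{\ge0}$, the following are equivalent:*

- **(a)** *For each $n$, the synthesis problem for $P$ is decidable on plants with at most $n$ clocks.*
- **(b)** *Algorithm 1 terminates on every $P$-plant.*
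- **(c)** *Every $P$-plant has a finite abstraction.*

*Proof:* See Appendix B-B. ∎

Thus the predicate iteration is complete: if any algorithm solves the synthesis problem for $P$, the iteration terminates on all $P$-plants.

A set is $F_\sigma$ if it is a countable union of closed sets, and $G_\delta$ if its complement is $F_\sigma$. Boolean combinations of closed sets are both.

**Theorem 2 (Rigidity).** *Let $P$ be both $F_\sigma$ and $G_\delta$. Then (a)–(c) hold iff $P$ is defined by a periodic clock constraint. In that case the synthesis problem is decidable with no bound on the number of clocks.*

*Proof:* See Appendix B-C. ∎

**Corollary 1 (Semialgebraic Predicates).** *For semialgebraic $P$, the synthesis problem is decidable iff $P$ is a Boolean combination of conditions $x\sim c$ and $x-y\sim c$ with rational $c$.*

*Proof:* See Appendix B-D. ∎

**Property 2 (Sharpness).** *The $F_\sigma$ set of nonnegative rationals and its $G_\delta$ complement are not periodic clock constraints, but they satisfy (a)–(c).*

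*Proof:* See Appendix B-E. ∎

The proofs rest on one dichotomy. Uncontrollable events let the plant choose a future time, while forcible events and nonblockingness make the supervisor choose one. A plant can therefore evaluate recursive formulas about reset times. If such formulas can define a counter, synthesis is undecidable. If they cannot, we show that $P$ is eventually periodic and that all inductions on a bounded time window close after finitely many steps. These two facts yield the finite abstractions, and under the hypothesis of Theorem 2 they determine the shape of $P$.

## IV. Requirement Automata

In [1], completion turns a violation of a requirement into an uncontrollable edge to a blocking location. Call a $P$-plant *separated* if $P$ occurs only in guards of uncontrollable edges to one unmarked location that has no outgoing edges. Such a plant is an ordinary TA together with a list of forbidden states.

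**Theorem 3 (Requirements Suffice).** *Let $P$ be any set for which (a)–(c) fail. There is a number $n$, depending only on $P$, such that the synthesis problem is undecidable on separated $P$-plants with at most $n$ clocks.*

*Proof:* See Appendix B-B. ∎

For a rational linear predicate $P$, one can decide whether an ordinary TA reaches a valuation in $P$, because its reachability relation is definable in mixed linear arithmetic [19]. For such predicates, the undecidability in Theorem 3 is caused by synthesis itself.

## V. Case Study

Consider the railroad crossing of [1], [3]. Let $x$ be the time since the train was announced, and $y$ the time since the gate began to close. Each row below is a possible requirement at the moment the train enters. The last column concerns the class of all plants that may use that predicate.

| Requirement | Predicate | Synthesis problem |
|---|---|---|
| Closing starts in time | $x-y\le2$ | decidable |
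| Periodic timetable | $(x\bmod5)<1$ | decidable |
| Constant train and gate speeds | $x\le2y$ | undecidable |
| Accelerating train | $x^2\le4y$ | undecidable |
| Irrational deadline | $x\le\sqrt2$ | undecidable |
| Aperiodic timetable | $\lfloor x\rfloor$ is prime | undecidable |

All six sets are both $F_\sigma$ and $G_\delta$. The boundary of a periodic clock constraint lies on lines $x=c$, $y=c$ and $x-y=c$ with rational $c$. This excludes the third, fourth and fifth rows, and also Example 1. The last set is not eventually periodic.

## VI. Conclusion and Future Work

For any class of plants obtained by adding a clock predicate, abstraction-free synthesis terminates on all plants exactly when all of them have finite abstractions. Otherwise no algorithm exists. Among predicates that are both $F_\sigma$ and $G_\delta$, periodic clock constraints are the only ones for which synthesis is possible.

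We leave open the corresponding classification when $P$ may not be negated, and when variables can be changed other than by resets.

## Appendix A: Technical Lemmas

We describe clocks by the times of their last resets. Define $R\subseteq\mathbb R^{k+1}$ by
$$R(s_1,\dots,s_k,s)\iff s\ge\max_i s_i\ \text{ and }\ (s-s_1,\dots,s-s_k)\in P .$$
Adding a number to a tuple means adding it to every entry. A set of tuples is *invariant* if it is unchanged by all such additions, so $R$ is invariant. The *spread* of a tuple is its largest entry minus its smallest. We write $+\psi$ for $\psi$ and $-\psi$ for $\neg\psi$.

### A. Programs and Counters

Fix an integer $N\ge1$. Let $\mathrm{pos}_o(t)$ be the number in $[-N,N)$ congruent to $t-o$ modulo $2N$. A formula is evaluated at a *present* time $\tau$, and its variables denote times at most $\tau$. The atoms, with $c\in\mathbb Z$, are
$$t-s\sim c,\qquad \mathrm{pos}_o(t)-\mathrm{pos}_o(s)\sim c,\qquad P(\tau-s_1,\dots,\tau-s_k).$$

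Formulas are built from atoms, negated atoms and *calls* $Z(t_1,\dots,t_r)$ by $\wedge$, $\vee$ and two quantifiers. The formula $\exists^\uparrow t\,\psi$ holds if $\psi$ holds for some $t\ge\tau$, with $t$ as the new present. The quantifier $\forall^\uparrow$ is its dual.

A *program* consists of a choice of $N$ and one rule $Z(t_1,\dots,t_r)\Leftarrow\psi_Z$ for each of finitely many symbols $Z$. It is interpreted by its least fixpoint, and its relations may depend on the present. Truth is unchanged when all times, including the present, are translated.

We use three conventions.

1. Formulas without calls may be negated. The condition $t-s\in\mathbb Z$ is a finite disjunction of atoms.
2. A quantifier over a tuple abbreviates the disjunction (for $\exists^\uparrow$) or conjunction (for $\forall^\uparrow$) over all orders of quantifying its entries. It ranges over all tuples of times at least $\tau$, and the present moves to the largest entry.
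3. We may write $R(s_1,\dots,s_k,s)$ if one of its arguments is quantified in the same rule. Just inside the innermost such quantifier, the present is the largest argument. There, $R$ says that $s$ is the largest argument and that the $P$-atom holds. We split into two cases at that point and substitute the truth value below it.

**Lemma 1 (Evaluation).** *From a program and a formula without free variables, one can compute a separated $P$-plant that has a proper supervisor iff the formula is false. It has $2n+1$ clocks, where $n$ is the largest number of variables in scope at a subformula.*

*Proof:* The clocks are $z$ and $x_i,\bar x_i$ for $i\le n$. There are two sinks, *ok* (marked) and *bad* (unmarked). Every other location consists of a subformula and a map from the variables in scope to indices. If $t$ has index $i$, then $x_i$ holds $\tau-t$, and $\bar x_i$ holds the same value modulo $2N$.

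When all $\bar x_i$ lie in $[0,2N)$, the value $\mathrm{pos}_o(t)$ is a difference of two such clocks plus $0$ or $\pm2N$, and a clock constraint determines which case applies. So the atoms not involving $P$ are clock constraints. Every edge gets its own event.

- A quantifier location has the invariant $\bigwedge_i\bar x_i\le2N$. For each $i$ it has an uncontrollable loop with guard $\bar x_i=2N$ that resets $\bar x_i$. Its exit edge has the guard $\bigwedge_i\bar x_i<2N$. This edge gives the new variable an unused index and resets the two clocks of that index and $z$.
- All other locations, except the sinks, have the invariant $z=0$.
- A conjunction or disjunction has an edge to each operand.
- A call has an edge to the body of its rule and passes on the indices of its arguments.
- A literal has an unguarded edge to *ok* and an edge to *bad* guarded by the literal.

Locations for $\wedge$ and $\forall^\uparrow$ are unmarked, and their exit edges are controllable and forcible. All other locations except *bad* are marked. All other edges are uncontrollable and not forcible.

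Call a state *consistent* if it is in a sink, or if $\bar x_i\equiv x_i\pmod{2N}$ for all $i$, with all $\bar x_i<2N$ outside quantifier locations. Consistency holds initially and is preserved by transitions. A consistent state is *true* or *false* according to its subformula. We count *bad* as true and *ok* as false. By Property 1, it suffices to show that a consistent state is in $W^*$ iff it is false.

Let $F$ be the set of false states. We check that $F\subseteq\Phi(F)$. Uncontrollable edges preserve falsity, which gives (S1). Delays preserve falsity except at $\forall^\uparrow$. A false $\forall^\uparrow$-state has a witness time and stays false until that time. Either the invariant allows no delay beyond the witness time, or the forcible exit edge is enabled at that time and leads into $F$. This gives (S2). From an unmarked false state we can reach, within $F$, a false state of an immediate subformula. Repeating this ends at a marked location, which gives (S3).

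Conversely, we show that no true state is in $W^*$. We use induction on the ordinal stage of the least fixpoint, and within a stage on the subformula. The sink *bad* violates (S3). A true literal, disjunction or call has an uncontrollable edge to a state already excluded. At $\exists^\uparrow$ nothing is forcible, so by (S1) and (S2) the set $W^*$ is closed there under delays, loops and the exit edge. These lead to an excluded state. From a true $\wedge$-state or $\forall^\uparrow$-state, every path to a marked state passes through an excluded state. ∎

**Definition 5 (Counter).** A *counter* consists of a program, formulas $\mathrm{Zero}(a,X)$ and $\mathrm{Succ}(a,X,Y)$ in tuples of variables, and, for each value of $a$, pairwise disjoint and possibly empty sets of tuples $V_0(a),V_1(a),\dots$. The following must hold, the first two at every present:

1. $\mathrm{Zero}(a,X)$ iff $X\in V_0(a)$.
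2. If $X\in V_j(a)$, then $\mathrm{Succ}(a,X,Y)$ iff $Y\in V_{j+1}(a)$.
3. For each $j$ there is an $a$ such that each of $V_0(a),\dots,V_j(a)$ contains tuples whose smallest entry is arbitrarily late. ∎

**Lemma 2 (Counters Obstruct Synthesis).** *If a counter exists, the synthesis problem is undecidable on separated $P$-plants with a fixed number of clocks. Moreover, Algorithm 1 fails to terminate on some $P$-plant.*

*Proof:* We omit the argument $a$. Add the rule
$$\mathrm{Num}(X)\Leftarrow\mathrm{Zero}(X)\vee\exists^\uparrow X'\,\big(\mathrm{Succ}(X',X)\wedge\mathrm{Num}(X')\big).$$
It holds only on $\bigcup_jV_j$. For $a$ as in item 3, it holds on all of $V_0,\dots,V_j$.

Take a two-counter machine. For an instruction $r$ that increments the first counter and goes to $r'$, use the rule
$$H_r(X,Y)\Leftarrow\exists^\uparrow X'\big(\mathrm{Succ}(X,X')\wedge H_{r'}(X',Y)\big).$$
For an instruction that goes to $r'$ on zero, and otherwise decrements and goes to $r''$, use
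$$H_r(X,Y)\Leftarrow\big(\mathrm{Zero}(X)\wedge H_{r'}(X,Y)\big)\vee\exists^\uparrow X'\big(\mathrm{Num}(X')\wedge\mathrm{Succ}(X',X)\wedge H_{r''}(X',Y)\big).$$
Treat the second counter symmetrically, and make $H_{\rm halt}$ true.

If $X\in V_i$, $Y\in V_j$ and $H_r(X,Y)$ holds, then induction on stages shows that the machine halts from $(r,i,j)$. Conversely, item 3 provides an $a$ for which any given halting computation can be followed. Hence
$$\exists^\uparrow a\,\exists^\uparrow X\,\big(\mathrm{Zero}(X)\wedge H_{\rm start}(X,X)\big)$$
holds iff the machine halts from zero counters, which is undecidable [20]. The number of variables in scope does not depend on the machine. Lemma 1 gives the first claim.

For the second, take the plant of Lemma 1 for the program with the rule for Num. Let $\mathrm{Num}^j$ be the $j$-th approximation of Num, starting from the empty relation, with all other symbols at their final values. It is contained in $V_0\cup\dots\cup V_{j-1}$. Let $F_j$ be the set of consistent states that are false when Num is read as $\mathrm{Num}^j$.

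Then $F_{j+1}\subseteq F_j$, and the check in Lemma 1 gives $F_{j+1}\subseteq\Phi(F_j)$. The only change is that a call of Num in $F_{j+1}$ leads into $F_j$. Hence $F_j\subseteq W^j$. For $a$ as in item 3 and $X\in V_j$, a state at the call $\mathrm{Num}(X)$ is true but lies in $F_j$. So $W^j\ne W^*$ for every $j$. ∎

### B. Bounded Inductions and Periodicity

Let $\mathfrak M_N$ be the structure on $[-N,N)$ with the order, the constant $0$, the relation $t=s+1$ and the restriction of $R$. *Definable* means first-order definable.

**Lemma 3 (Bounded Inductions).** *Suppose there is no counter.*

1. *Let $\Gamma$ be an operator on relations over $\mathfrak M_N$, defined by a first-order formula that is positive in its relation argument. Its stages $\Gamma^0=\varnothing$, $\Gamma^{j+1}=\Gamma(\Gamma^j)$ stabilize at a finite $j$.*
2. *In a definable family of partial functions on $[-N,N)$, the number of distinct points in a forward orbit is bounded.*
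3. *In a definable family of finite subsets of $[-N,N)$, the size is bounded.*

*Proof:* Fix a variable $o$, and let a time $s$ represent the element $\mathrm{pos}_o(s)$. Every element is represented arbitrarily late, so the quantifiers of $\mathfrak M_N$ translate into $\exists^\uparrow$ and $\forall^\uparrow$. The atom $R(\bar s)$ translates into
$$\exists^\uparrow(o',\bar t)\Big[\mathrm{pos}_o(o')=0\wedge\bigwedge_i\big(-N\le t_i-o'<N\wedge\mathrm{pos}_o(t_i)=\mathrm{pos}_o(s_i)\big)\wedge R(\bar t)\Big].$$
The translations do not depend on the present. So programs can express positive inductions over $\mathfrak M_N$.

Suppose that all the sets $V_j=\Gamma^{j+1}\setminus\Gamma^j$ are nonempty. We use stage comparison [15]. Let $\mathrm{Zero}(X)$ say that $X\in\Gamma(\varnothing)$. Let $\gamma^\pm(C,Y)$ be the negation normal form of $\pm(Y\in\Gamma(Z))$, with $\pm Z(\cdot)$ replaced by $\mathrm{In}^\pm(C,\cdot)$. Take the rules
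$$\mathrm{In}^\pm(X,Y)\Leftarrow\big(\mathrm{Zero}(X)\wedge\pm\mathrm{Zero}(Y)\big)\vee\exists C\big(\mathrm{Succ}(C,X)\wedge\gamma^\pm(C,Y)\big),$$
$$\mathrm{Succ}(X,Y)\Leftarrow\mathrm{In}^-(X,Y)\wedge\gamma^+(X,Y).$$

We claim that $\mathrm{In}^+$, $\mathrm{In}^-$ and Succ hold exactly when $X\in V_j$ for some $j$ and, respectively, $Y\in\Gamma^{j+1}$, $Y\notin\Gamma^{j+1}$ and $Y\in V_{j+1}$. The relations so described are closed under the rules, so they contain the least fixpoint. Induction on $j$ shows that all their tuples are derived. This gives a counter with parameter $o$, a contradiction. Item 1 follows.

For item 2, apply item 1 to the induction that defines "$t$ is in the orbit of $s$ under $h_a$" on triples $(a,s,t)$. For item 3, apply item 2 to the function that maps each element of a set to the next larger one. ∎

Call $P$ *eventually periodic* if there are integers $M\ge1$ and $p\ge2$ with the following property. Membership of a tuple in $R$ is unchanged when a gap of length at least $M$ between consecutive entries, in sorted order, is widened by $p$.

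**Lemma 4 (Periodicity).** *If there is no counter, then $P$ is eventually periodic.*

*Proof:* Fix an order of the first $k$ arguments of $R$. Let $S(t_0,\dots,t_k)$ say that $t_0\le\dots\le t_k$ and that $R$ holds with its arguments in that order, the last being $t_k$. We prove the claim for the gap $t_i-t_{i-1}$ by induction on $i$. At the end we take the largest threshold and a common multiple of the periods.

By the induction hypothesis, we may shorten the earlier gaps and assume that $t_{i-1}-t_0\le B$ for a fixed integer $B$. A *stem* is a nondecreasing tuple $A=(t_0,\dots,t_{i-1})$ of spread at most $B$. A *tail* is any tuple $T=(t_i,\dots,t_k)$. A *copy* of $A$ is a stem $A+n$ with $n\in\mathbb Z$.

Being a copy is expressible without quantifiers. Corresponding entries must differ by integers, and their distances from the first entry must have equal integer parts.

Define
$$H(A)=\{c\in\mathbb Z: S(A,T)\Leftrightarrow S(A,T+c)\text{ for all sufficiently late }T\}.$$
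This is a subgroup $p(A)\mathbb Z$ with $p(A)\ge0$, and it is unchanged when $A$ is translated. For a fixed integer $c$, put
$$\mathrm{Same}_c(X,Y):=\exists^\uparrow s\,\forall^\uparrow(T,T')\,\big[T'=T+c\to(S(X,T)\Leftrightarrow S(Y,T'))\big].$$
By invariance, $\mathrm{Same}_c(A+n,A+n')$ holds iff $c+n-n'\in H(A)$.

*Step 1: the positive values of $p(A)$ are bounded.* Take a stem $A$ as the parameter, and restrict $X,Y$ to copies of $A$. Put
$$\mathrm{Zero}(X):=\mathrm{Same}_0(A,X),\qquad\mathrm{Succ}(X,Y):=\mathrm{Same}_1(X,Y)\wedge\neg\mathrm{Same}_0(A,Y).$$
Let $V_j=\{A+n:n-j\in H(A)\}$, except that $V_j$ is empty when $j\ge p(A)>0$. Items 1 and 2 of Definition 5 hold. If the positive values of $p(A)$ were unbounded, item 3 would hold too.

Let $p\ge1$ be a common multiple of these values. Then $p(A)=0$ iff $\neg\mathrm{Same}_p(A,A)$, so this case can be recognized by a formula.

*Step 2: no stem has $p(A)=0$.* Suppose one does. Take such a stem as the parameter, with Zero false for all other parameters. An *object* is a pair $X=(X_1,X_2)=(A+n,A+n')$ of copies with $n\le n'$. Its *value* is $|X|=n'-n$. Below, $C,C',D,D_\nu,X$ range over objects, and the parameter $A$ is omitted.

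By invariance, $S(X_2,T+\ell)$ is equivalent to $S(X_1,T+\ell-|X|)$. Since $H(A)=\{0\}$, for every integer $\ell$:

$(*)$ The equivalence $S(X_1,T)\Leftrightarrow S(X_2,T+\ell)$ holds for all $T$ if $\ell=|X|$. Otherwise it fails for arbitrarily late $T$.

So the value of an old object can be tested by producing a fresh delay of the same length. We verify the length of that delay recursively, using an object of smaller value.

Take tails $T,T'$ and objects $\bar D=(D_i,\dots,D_k)$. Let $e_\nu,e'_\nu$ be the first entries of the two stems of $D_\nu$. Let $\mathrm{Link}(T,T',\bar D)$ say that, for each $\nu$,
$$t'_\nu-t_\nu\in\mathbb Z,\qquad0\le t_\nu-e_\nu<1,\qquad1\le t'_\nu-e'_\nu<2.$$
This implies $t'_\nu-t_\nu=|D_\nu|+1$. Conversely, for every $j$ and every sufficiently late $T$, the pair $T,T+j+1$ is linked by future objects of value $j$. Take the rules
$$E^\pm(C,D)\Leftarrow\big(|C|=0\wedge\pm(|D|=0)\big)\vee\exists^\uparrow C'\big(\mathrm{Succ}^+(C',C)\wedge\mathrm{Succ}^\pm(C',D)\big),$$
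$$\mathrm{Succ}^+(C,X)\Leftarrow\forall^\uparrow(T,T',\bar D)\Big[\neg\mathrm{Link}\vee\bigvee_\nu E^-(C,D_\nu)\vee\big(S(X_1,T)\Leftrightarrow S(X_2,T')\big)\Big],$$
$$\mathrm{Succ}^-(C,X)\Leftarrow\exists^\uparrow(T,T',\bar D)\Big[\mathrm{Link}\wedge\bigwedge_\nu E^+(C,D_\nu)\wedge\neg\big(S(X_1,T)\Leftrightarrow S(X_2,T')\big)\Big].$$

We claim that, at every present, $E^\pm(C,D)$ means $\pm(|D|=|C|)$ and $\mathrm{Succ}^\pm(C,X)$ means $\pm(|X|=|C|+1)$.

Suppose that $E^\pm(C,\cdot)$ have these meanings. Then the last two bodies compare $S(X_1,T)$ with $S(X_2,T+|C|+1)$. By $(*)$, they have the meanings claimed for $\mathrm{Succ}^\pm(C,\cdot)$. The first rule clearly preserves the claimed meanings. So the claimed relations are closed under the rules and contain the least fixpoint.

For the reverse inclusion, use induction on $|C|$. For $|C|=0$, the first disjunct derives $E^\pm(C,\cdot)$. Once $E^\pm$ are derived for the value $j$, so are $\mathrm{Succ}^\pm$. A fresh $C'$ of value $j$ then derives $E^\pm$ for the value $j+1$.

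Thus $|X|=0$ and $\mathrm{Succ}^+$ form a counter, a contradiction. Hence $p\in H(A)$ for every stem.

*Step 3: the thresholds are bounded.* Let $\mu(A)$ be the least integer $n\ge B+1$ such that $S(A,T)\Leftrightarrow S(A,T+p)$ whenever all entries of $T$ are at least $t_0+n$. It is finite and unchanged when $A$ is translated. For an integer $n\ge B+1$, the formula
$$\mathrm{Per}(A):=\forall^\uparrow(T,T')\big[T'=T+p\to(S(A,T)\Leftrightarrow S(A,T'))\big]$$
holds at the present $t_0+n$ iff $\mu(A)\le n$.

Let $\mathrm{Less}(X,Y)$ say that there are future copies $X',Y'$ of the stems $X,Y$, with first entries $x,y$ satisfying $0\le y-x<1$, such that
$$\exists^\uparrow s\Big[s-x\in\mathbb Z\wedge s-x\ge B+1\wedge\mathrm{Per}(X')\wedge\exists^\uparrow s'\big(s'-y\in\mathbb Z\wedge s'-s<1\wedge\neg\mathrm{Per}(Y')\big)\Big].$$
The conditions force $s'-y=s-x$. So $\mathrm{Less}(X,Y)$ holds iff $\mu(X)<\mu(Y)$.

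This formula has no calls, and every stem has arbitrarily late copies. We can therefore express "$\mu(X)$ is the least value of $\mu$" and "$\mu(Y)$ is the next value of $\mu$ after $\mu(X)$". If $\mu$ were unbounded, these would form a counter. So $\mu$ is bounded, and its maximum is a threshold for the gap $t_i-t_{i-1}$. ∎

### C. Finite Abstractions

Let $P$ be eventually periodic, with constants $M,p$. Two integer vectors $\mathbf n,\mathbf n'$ are *alike* if, for all $i,j$, the differences $n_i-n_j$ and $n'_i-n'_j$ satisfy one of the following:

- they are equal;
- they have the same sign, exceed $M$ in absolute value, and are congruent modulo $p$.

In each dimension this equivalence has finitely many classes. Put
$$R_{\mathbf n}=\{\theta\in[0,1)^{k+1}:\mathbf n+\theta\in R\}.$$
If $\mathbf n,\mathbf n'$ are alike, then $\mathbf n+\theta$ and $\mathbf n'+\theta$ are ordered in the same way. Their corresponding gaps are equal, or are larger than $M$ and congruent modulo $p$. So $R_{\mathbf n}=R_{\mathbf n'}$.

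The *phase structure* $\mathfrak P=([0,1),<,(R_{\mathbf n})_{\mathbf n})$ therefore has finitely many basic relations. It is definable in $\mathfrak M_N$ for large $N$. Let $\mathcal A_m$ be the algebra of relations definable in $\mathfrak P$ with $m$ variables, which may be requantified.

**Lemma 5 (Finite Abstraction).** *Let $P$ be eventually periodic.*

1. *If there is no counter, every $\mathcal A_m$ is finite.*
2. *If every $\mathcal A_m$ is finite, then (a) and (c) hold.*
3. *If $\mathfrak P$ is definable in a structure with finitely many basic relations and constants, effective quantifier elimination, and a decidable theory naming $0$, then every $\mathcal A_m$ is finite and synthesis is decidable with no bound on the clocks.*

*Proof:* For item 1, define an operator on pairs of $m$-tuples. Let $(b,b')\in\Gamma(Z)$ if an atomic formula distinguishes $b$ from $b'$, or if for some $i$
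$$\exists y\,\forall y'\ Z(b[i:=y],b'[i:=y'])\quad\text{or}\quad\exists y'\,\forall y\ Z(b[i:=y],b'[i:=y']).$$
Its stage $j+1$ consists of the pairs distinguished by an $m$-variable formula of quantifier depth at most $j$ (see [16]). There are finitely many such formulas up to equivalence. By Lemma 3 the stages stabilize, so every member of $\mathcal A_m$ is a union of classes of one finite partition.

For item 2, take a plant with $n$ clocks, put $m=n+3$, and enlarge $M$ beyond the constants of the plant. Represent a state by its location $l$, the present $t_0$ and the reset times $t_1,\dots,t_n\le t_0$. Write $t=\mathbf n+\theta$ with $\theta\in[0,1)^{n+1}$. For $X\subseteq\mathcal S$, let $X_{l,\mathbf n}$ be the set of $\theta$ such that $(l,\mathbf n+\theta)$ represents a state of $X$.

Consider the sets $X$ for which each $X_{l,\mathbf n}$ belongs to $\mathcal A_m$ and depends only on $l$ and the class of $\mathbf n$. There are finitely many. Guards and invariants are of this form, because on each class their atoms are determined by the order of the $\theta_i$ or by a basic relation of $\mathfrak P$. So these sets form a Boolean algebra containing the set of marked states.

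A reset copies $n_0$ and $\theta_0$ into some coordinates. The new class is determined by the old one, so the algebra is closed under $\mathrm{Pre}_\sigma$.

A delay replaces $t_0$ by $n_0+j+\theta'$, with $j\in\mathbb N$. The new class is determined by the old class and $j$, and it is $p$-periodic in $j$ for $j>M$. A witness for $U(X,Y)$ with $j>M+p$ can therefore be shortened by $p$. Hence $U(X,Y)$ is a finite disjunction over $j\le M+p$. Each disjunct needs one extra variable for the endpoint and one for the intermediate times. This proves (c).

For fixed $n$, the algebra $\mathcal A_m$ is described by a finite table. The table lists its atomic relations, its Boolean operations and quantifiers, and the members that contain the zero tuple. With this table, all the operations above are effective, so Algorithm 1 and Property 1 decide the problem. This proves (a).

Under the hypothesis of item 3, there are finitely many definable relations of each arity, and the table can be computed from $m$. ∎

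### D. Rigidity of Closed Sets

A *$q$-cell* of $\mathbb R^m$ is a maximal set of tuples that satisfy the same conditions $t_i-t_j\sim c$ with $c\in\frac1q\mathbb Z$. Cells are convex, they form a locally finite partition, and the closure of a cell is a union of cells.

Call a set *local* if its intersection with each box $[-N,N)^m$ is definable in some $\mathfrak M_{N'}$. The set $R$ is local. Local sets are closed under Boolean operations, quantification over bounded ranges, and topological closure.

**Lemma 6 (Closed Sets).** *Suppose there is no counter. Let $F\subseteq\mathbb R^m$, with $m\ge2$, be closed, invariant and local, and let its tuples have spread at most an integer $B$. Then $F$ is a union of $q$-cells for some $q$.*

*Proof:* Assume that $F\neq\varnothing$. For $z=(l,r)\in\mathbb R^{2m}$, define
$$\varphi(z)=\inf_{y\in F}\ \max_i\ \max(l_i-y_i,\ y_i-r_i).$$
This function is finite and 1-Lipschitz for the maximum norm. It is nondecreasing in each $l_i$ and nonincreasing in each $r_j$. We have $\varphi(z)<0$ iff the open box with corners $l,r$ meets $F$, and $\varphi(z)\le0$ iff the closed box does. So the sign conditions on $\varphi$ are local. Also, $F=\{y:\varphi(y,y)=0\}$.

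Let $\mathbf 1$ be the all-ones vector. Let $e$ equal $+1$ on the $l$-coordinates and $-1$ on the $r$-coordinates. By the invariance of $F$,
$$\varphi(z+\delta\mathbf 1+\lambda e)=\varphi(z)+\lambda.\tag{1}$$
Let $\Omega$ be the open set of $z$ with spread less than $B+1$, and let $\Lambda=\{z\in\Omega:\varphi(z)=0\}$.

Given $i,j$, write $z=(s,t,w)$, where $s=l_i$, $t=r_j$, and $w$ lists the other coordinates. Call $z\in\Lambda$ *$(i,j)$-flat* if the sign of $\varphi$ depends only on $(s,t)$ on some open box around $z$. This is a local condition. Call $c=t-s$ the *offset* of the flat point. By (1), near that point the sign of $\varphi$ is the sign of $c-(t-s)$.

*Step 1: there are finitely many offsets, and all are rational.* Fix $i,j$, and let $O$ be the set of offsets. It is bounded. Let $f_w(s)$ be the $t$ for which $(s,t,w)$ is flat, if there is one. It is unique, since $\varphi$ is monotone in $t$ and changes sign strictly at a flat point. The function $f_w(s)-s$ is locally constant, so $f_w$ is a translation on each interval in its domain.

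For $0<\eta\le1$, put
$$O(\eta)=\{f_w(0):[0,\eta]\subseteq\operatorname{dom}f_w\}.$$
This is a definable family. By invariance, its sets increase to $O$ as $\eta$ decreases to $0$.

Suppose that some $O(\eta)$ is infinite. Then it contains $c<c'$ arbitrarily close together, witnessed by some $w,w'$. On $[0,\eta]$, the partial function $f_w^{-1}\circ f_{w'}$ is translation by $c'-c$. These functions belong to one definable family and have arbitrarily long orbits, contrary to Lemma 3. So every $O(\eta)$ is finite. By Lemma 3 their sizes are bounded, and hence $O$ is finite.

For $s\in[0,1)$, the set of all values $f_w(s)$ is $s+O$. Selecting its element of a fixed rank defines $s\mapsto s+c$, for any given $c\in O$. So the rotation $s\mapsto(s+c)\bmod1$ is definable. Its orbits are finite by Lemma 3, and thus $c$ is rational.

*Step 2: flat points are dense in $\Lambda$.* By Rademacher's theorem, a Lipschitz function on Euclidean space is differentiable almost everywhere. By (1), the map $z\mapsto z-\varphi(z)e$ sends points of differentiability to points of differentiability at which $\varphi=0$. It is continuous and fixes $\Lambda$, so points of differentiability are dense in $\Lambda$.

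Take such a point. By (1), the partial derivatives in the $l$-coordinates sum to $1/2$, and those in the $r$-coordinates sum to $-1/2$. Choose $i,j$ with
$$\partial_{l_i}\varphi=\alpha>0,\qquad\partial_{r_j}\varphi=-\beta<0,$$
and write the point as $(s_0,t_0,w)$. Suppose that some neighborhood of it contains no $(i,j)$-flat point.

Let $e'$ be the restriction of $e$ to the $w$-coordinates. For $\varepsilon>0$, put
$$\psi(s,t)=\varphi(s,t,w),\qquad\psi_\varepsilon(s,t)=\varphi(s,t,w+\varepsilon e').$$
Then $\psi\le\psi_\varepsilon\le\psi+\varepsilon$.

We claim that, for small $\varepsilon$, the two functions have no common zero near $(s_0,t_0)$. At a common zero $(s,t)$, monotonicity gives $\varphi(s,t,w')=0$ for every $w'$ in the box with opposite corners $w$ and $w+\varepsilon e'$. By (1), $\varphi=\lambda$ at all points $(s,t,w')+\delta\mathbf 1+\lambda e$. These points fill a neighborhood of $(s,t,w+\varepsilon e'/2)$, and $\lambda$ is determined by the two distinguished coordinates. That point would be flat, which proves the claim.

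We now zigzag between the two zero sets. Define
$$g(s)=\max\{t\in[t_0,t_0+1]:\psi_\varepsilon(s,t)\ge0\},$$
$$h(s)=\min\{s'\in[s_0,s_0+1]:\psi(s',g(s))\ge0\}.$$
The partial functions $h$ belong to one definable family, with parameters $s_0,t_0,w$ and $w+\varepsilon e'$.

Fix $C>\max(\alpha/\beta,\beta/\alpha)$ and any integer $b$, and put $\rho_\nu=C^\nu\rho$. By differentiability, for small $\rho>0$ and all $\nu<b$,
$$\psi(s_0+\rho_{2\nu},\,t_0+\rho_{2\nu+1})<0<\psi(s_0+\rho_{2\nu+2},\,t_0+\rho_{2\nu+1}).\tag{2}$$
Take $\rho$ so small that $\rho_{2b}\le1$ and the claim applies on the square $[s_0,s_0+\rho_{2b}]\times[t_0,t_0+\rho_{2b}]$. Then take $\varepsilon$ so small that the left inequalities in (2) also hold for $\psi_\varepsilon$.

Let $s_0\le s\le s_0+\rho_{2\nu}$. Then $\psi_\varepsilon(s,t_0)\ge0>\psi_\varepsilon(s,t_0+\rho_{2\nu+1})$. So $g(s)<t_0+\rho_{2\nu+1}$ and $\psi_\varepsilon(s,g(s))=0$. The claim gives $\psi(s,g(s))<0$. Together with the right inequality in (2), this yields
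$$s<h(s)\le s_0+\rho_{2\nu+2}.$$
The orbit of $s_0$ therefore has more than $b$ points. Since $b$ is arbitrary, this contradicts Lemma 3.

*Step 3: conclusion.* Choose $q$ so that all offsets, for all $i,j$, lie in $\frac1q\mathbb Z$. By Steps 1 and 2, $\Lambda$ lies in the closed union of the hyperplanes $r_j-l_i\in\frac1q\mathbb Z$. So $\varphi$ has a constant nonzero sign on each open $q$-cell in $\Omega$.

By (1) and continuity, a point of $\Omega$ is in $\Lambda$ iff it lies in the closure of a positive open cell and in the closure of a negative one. Hence $\Lambda$ is a union of $q$-cells. So is $F=\{y:(y,y)\in\Lambda\}$. ∎

## Appendix B: Proofs of Properties and Theorems

### A. Proof of Property 1

Let $K$ be proper, and let $W$ be the set of states reached by its words. The three conditions of Definition 3, with prefix closure, give (S1)–(S3). So $W\subseteq\Phi(W)$, and hence $W\subseteq W^*$.

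Conversely, suppose that the initial state is in $W^*$. Let $K^*$ consist of the words whose runs stay in $W^*$, also during delays. Conditions 1 and 3 follow from (S1) and (S3). If a delay $\Delta$ leaves $W^*$, then (S2) gives a delay $\delta$ inside $W^*$ followed by a forcible event into $W^*$. Necessarily $\delta<\Delta$, so condition 2 holds. Thus $K^*$ is proper, and by the first paragraph it contains every proper supervisor. ∎

### B. Proof of Theorems 1 and 3

If a counter exists, then (a) and (b) fail by Lemma 2. Statement (c) implies (b), since both loops of Algorithm 1 are monotone and stay within a finite abstraction. So (c) fails too.

If no counter exists, Lemmas 4 and 5 give (a) and (c), and hence (b).

Each of (a)–(c) is therefore equivalent to the absence of a counter. This proves Theorem 1, and Lemma 2 gives Theorem 3. ∎

### C. Proof of Theorem 2

Let $P$ be a periodic clock constraint. Then it is eventually periodic. For some $q$, each $R_{\mathbf n}$ is a Boolean combination of conditions $\theta_i-\theta_j\sim c$ with $c\in\frac1q\mathbb Z$ and $|c|\le1$. On $[0,1)$ with the constant $0$, these conditions admit effective quantifier elimination by the Fourier–Motzkin method. Lemma 5 gives (a) and (c), and decidability with no bound on the clocks.

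Conversely, assume (a)–(c), so that there is no counter. By Lemma 4, $P$ is eventually periodic, with some constants $M$ and $p\ge2$. Choose an integer $B$ such that every class of alike vectors has a representative $\mathbf n$ for which all tuples $\mathbf n+\theta$ have spread at most $B$. Let $F_0$ be the set of tuples of spread at most $B$, and put
$$F_{j+1}=\overline{F_j\cap R}\ \cap\ \overline{F_j\setminus R}.$$
The sets $F_j$ and $\overline{F_j\cap R}$ are closed, invariant and local. By Lemma 6, each is a union of cells.

The set $R$ and its complement are both $G_\delta$. By the Baire category theorem, they cannot both be dense in a nonempty relatively open subset of $F_j$. So $F_{j+1}$ is nowhere dense in $F_j$. Choose a common $q$ for these two sets. A cell of maximal dimension in $F_j$ is relatively open in $F_j$, so it is not contained in $F_{j+1}$. The dimension therefore drops at each step, and $F_{k+2}=\varnothing$.

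On $F_j\setminus F_{j+1}$, the set $R$ coincides with $\overline{F_j\cap R}$. Hence
$$R\cap F_0=\bigcup_{j\le k+1}\big(\overline{F_j\cap R}\setminus F_{j+1}\big)$$
is a union of $q$-cells for one $q$. Consequently, every $R_{\mathbf n}$ is a Boolean combination of conditions $\theta_i-\theta_j\sim c$ with rational $c$.

It remains to return to clock values. Put $x_{k+1}=0$ and write $-x_i=n_i+\theta_i$. Then $(x_1,\dots,x_k)\in P$ iff $\theta\in R_{\mathbf n}$. The residues $n_i\bmod p$ are determined by periodic constraints on the $x_i$. Given these residues, the number
$$\theta_i-\theta_j=(x_j-x_i)-(n_i-n_j)$$
lies in $(-1,1)$ and is determined by $(x_j-x_i)\bmod p$, because $p\ge2$. So its comparisons with rationals are periodic clock constraints.

Finally, $n_i-n_j$ equals $\lfloor x_j-x_i\rfloor+1$ if $\theta_i<\theta_j$, and equals $\lfloor x_j-x_i\rfloor$ otherwise. So the class of $\mathbf n$ is also described by a periodic clock constraint. There are finitely many classes, and thus $P$ is a periodic clock constraint. ∎

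### D. Proof of Corollary 1

Semialgebraic sets are Boolean combinations of closed sets. By Theorem 2, it suffices to show that a semialgebraic periodic clock constraint can be written without periodic conditions.

For such a $P$, the set $R$ is a union of $q$-cells for some $q$, and $P$ is eventually periodic with some constants $M,p$. Fix the order of the entries of a tuple and all gaps but one. The values $d\ge M$ of that gap for which the tuple lies in $R$ form a $p$-periodic semialgebraic set. This set is empty or all of $[M,\infty)$.

Split a sorted tuple into clusters at its gaps of length at least $M$. Membership in $R$ then depends only on the clusters up to separate translations. We may translate them so that no difference between entries of distinct clusters lies in $\frac1q\mathbb Z$. Small changes of the clusters within their own $q$-cells then preserve the cell of the whole tuple.

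So membership is locally constant on a product of cells. That product is convex, so membership is constant on it. Hence $R$ is determined by the order of the entries, the positions of the long gaps, and the cells of the clusters. These are described by finitely many rational difference constraints. ∎

### E. Proof of Property 2

Let $P$ be the set of nonnegative rationals. Its boundary is all of $\mathbb R_{\ge0}$, so it is not a periodic clock constraint. It is eventually periodic. Its phase structure is definable from the order, the constant $0$, and the equivalence relation $\theta-\theta'\in\mathbb Q$.

Every open interval contains points of any prescribed equivalence class, and also points outside any finitely many classes. This gives effective quantifier elimination, and Lemma 5 applies. The complement of $P$ gives the same class of plants. ∎
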